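# Local & Global Fairness Trade-offs in Federated Learning: A Short Proof Using Distance to Local Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamman & Dutta (2024) split the global and local unfairness of a federated model into three non-negative parts: *Unique*, *Redundant*, and *Masked Disparity*. They deduce that Redundant Disparity is exactly what prevents local fairness from yielding global fairness. This note gives a simpler proof. Global and Local Disparity are two values of one Kullback–Leibler divergence, and Unique Disparity is its minimum. The decomposition holds because a minimum is at most each value. The proof uses no inequality but Gibbs', needs no interaction information, and covers all finite alphabets. We also derive the other trade-off theorems of that paper, one of which needs a qualification.

## 1 Introduction

A model trained by *federated learning* (FL) can be audited on the pooled population (*global fairness*) or at each client (*local fairness*). The two audits can disagree. For instance, two banks may each treat men and women alike, while the more generous bank serves mostly men. Hamman & Dutta (2024) explain such disagreements through partial information decomposition (PID).

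We take their main result to be the non-negative decomposition (their Proposition 1) together with the limits it places on the trade-off (their Theorems 1–3). Our proposition and theorems keep their numbering. The one substantial step is the non-negativity of Redundant Disparity. The existing proof constructs an auxiliary joint distribution, checks its marginals, identifies a conditional independence, and transfers it using the symmetry of interaction information.

This note contributes the following:

- **One minimization for all three disparities:** One application of Gibbs' inequality expresses Unique Disparity as a distance to local fairness (Lemma 1). Non-negativity of Redundant and of Masked Disparity then takes one substitution each (Proposition 1).
- **Trade-off limits from one inequality:** The limits follow with explicit bounds for approximately fair models (Theorems 1–4). The "only if" part of Theorem 4 holds for globally fair models, but not for all models (Example 1).
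- **Convexity from the same tool:** Gibbs' inequality also shows that the accuracy-fairness program is convex (Theorem 5).

**Related Works.** PID originates with Williams & Beer (2010), and the version used here is due to Bertschinger et al. (2014). Their Lemma 5 is the shortest earlier proof of non-negativity that we know, and Hamman & Dutta follow it. Their Lemmas 11–13 contain the symmetry, upper bounds and Markov-chain condition that we rederive. Banerjee et al. (2018a, Remark 25) record the resulting bounds on unique information.

Our ingredients are known. Writing mutual information as a minimum of divergences is classical (Csiszár & Körner, 2011). Banerjee et al. (2018b, eq. (11)) use that device to compute the PID by a double minimization, with product distributions as the reference family. Venkatesh et al. (2023, eq. (25)) interpret unique information as the departure of a copy of one source from a Markov chain. Lemma 1 combines these two viewpoints. What we add is the observation that the decomposition can be read off from it. Local and global fairness are also compared, without PID, by Wang et al. (2024) and Duan et al. (2025).

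## 2 Preliminaries

**Notations.** The sensitive attribute $Z$, client $S$ and prediction $\hat Y$ take finitely many values and have an arbitrary joint distribution $p$. In particular, the model may be randomized or personalized. Values of probability zero are discarded, and $p(\hat y|z,s)$ is chosen arbitrarily when $p(z,s)=0$. Logarithms are in base 2. Terms of weight zero are omitted from sums, and $a\log(a/0)=+\infty$ for $a>0$.

**Background on Partial Information Decomposition.** Let $\Delta_p$ consist of the distributions $Q$ of $(Z,S,\hat Y)$ that agree with $p$ on $(Z,S)$ and on $(Z,\hat Y)$.

**Definition 1** (PID Terms; Bertschinger et al., 2014).

$$
\begin{aligned}
U&=\mathrm{Uni}(Z{:}\hat Y|S)=\min_{Q\in\Delta_p}\mathrm I_Q(Z;\hat Y|S),\\
U'&=\mathrm{Uni}(Z{:}S|\hat Y)=\min_{Q\in\Delta_p}\mathrm I_Q(Z;S|\hat Y),\\
R&=\mathrm{Red}(Z{:}\hat Y,S)=\mathrm I(Z;\hat Y)-U,\\
M&=\mathrm{Syn}(Z{:}\hat Y,S)=\mathrm I(Z;\hat Y,S)-U-U'-R.
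\end{aligned}
$$

The minima exist by compactness and continuity. In FL, $U$, $R$ and $M$ are called the Unique, Redundant and Masked Disparity. We assume nothing about them beyond this definition.

## 3 Main Results

**Definition 2** (Global and Local Disparity; Hamman & Dutta, 2024).

$$
G=\mathrm I(Z;\hat Y)=\mathbb E\log\frac{p(\hat Y|Z)}{p(\hat Y)},\qquad
L=\mathrm I(Z;\hat Y|S)=\mathbb E\log\frac{p(\hat Y|Z,S)}{p(\hat Y|S)}.
$$

A model is globally fair if $G=0$ and locally fair if $L=0$.

These two formulas have the same shape. Each numerator gives every group its actual overall prediction rates, and each denominator ignores the group. We name these two properties.

**Definition 3** (Decision Rules). A *rule* is a conditional distribution of $\hat y$ given $(z,s)$. A rule $q$ is *rate-preserving* if $\sum_s p(s|z)\,q(\hat y|z,s)=p(\hat y|z)$ for all $z,\hat y$. A rule $r$ is *locally fair* if it does not depend on $z$. For such a pair, put

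$$
D(q\|r)=\sum_{z,s,\hat y}p(z,s)\,q(\hat y|z,s)\log\frac{q(\hat y|z,s)}{r(\hat y|s)}.
$$

### 3.1 Decomposing Global and Local Disparity Through One Minimization

**Lemma 1** (Unique Disparity Is a Distance to Local Fairness). *We have $U=\min D(q\|r)$, where $q$ ranges over the rate-preserving rules and $r$ over the locally fair rules.*

The reason is that the locally fair rule closest to $q$ is the average of $q$ within each client (see Appendix B).

**Proposition 1** (Non-negative Decomposition). *The terms $U,R,M$ are non-negative, and*

$$
G=U+R,\qquad L=U+M.
$$

The equalities are bookkeeping. For the signs, we evaluate the objective of Lemma 1 at two pairs:

| Rate-preserving $q$ | Locally fair $r$ | Value of $D$ |
|:-:|:-:|:-:|
| $p(\hat y\mid z)$ | $p(\hat y)$ | $G$ |
| $p(\hat y\mid z,s)$ | $p(\hat y\mid s)$ | $L$ |

The minimum $U$ is at most both values, so

$$
0\le G-R=L-M=U\le\min\{G,L\}.\tag{1}
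$$

Appendix B gives the complete proof.

**Canonical Examples.** The three examples of Hamman & Dutta become statements about these two families of rules. Let $Z$ and $S$ be uniform bits.

- *Pure uniqueness.* If $\hat Y=Z$ and $Z\perp S$, the model's own rule is the only rate-preserving one. Hence $U=L=G=1$.
- *Pure redundancy.* If $\hat Y=S$, the model's own rule lies in both families. Hence $U=L=0$ and $R=G$.
- *Pure synergy.* If $\hat Y=Z\oplus S$ and $Z\perp S$, a fair coin lies in both families. Hence $U=0$ and $M=L=1$, while $G=0$.

### 3.2 Limits on the Trade-off Between Local and Global Fairness

We begin with what local mitigation can achieve globally. Proofs for this subsection are in Appendix C.

**Theorem 1** (Redundancy Obstructs Global Fairness). *We have $R\le G\le R+L$. In particular, $R>0$ forces $G>0$, however small $L$ is.*

Masked Disparity plays the same role in the opposite direction.

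**Theorem 2** (Masking Obstructs Local Fairness). *We have $M\le L\le M+G$. In particular, $M>0$ forces $L>0$, even when $G=0$.*

The upper bound in Theorem 1 shows that redundancy is the only obstruction.

**Theorem 3** (When Local Fairness Gives Global Fairness). *If $L=0$, then $G=0$ if and only if $R=0$. Along any sequence of distributions with $L\to0$, we have $G\to0$ if and only if $R\to0$. Whatever the value of $L$, each of the following implies $R=0$:*

1. *$Z\perp S$;*
2. *$\hat Y\perp S$ and $M=0$.*

The second condition is Lemma 3 of Hamman & Dutta. We next compare the sizes of the two disparities.

**Theorem 4** (When Global Disparity Bounds Local Disparity). *We have $L\le G$ if and only if $M\le R$. Thus $M=0$ is sufficient, and it is also necessary when $G=0$. If $Z-\hat Y-S$ is a Markov chain, then $M=0$.*

Hamman & Dutta state $M=0$ as necessary and sufficient while discussing how to obtain local fairness from global fairness, and their proof covers sufficiency. Necessity does not extend to arbitrary models.

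**Example 1** (Masking Outweighed by Redundancy). Take clients $0,1,2,3$ with weights $0.4,0.4,0.1,0.1$. At clients 0 and 1, let $Z=\hat Y=S$. At clients 2 and 3, let $Z$ be a uniform bit, with $\hat Y=Z$ at client 2 and $\hat Y=1-Z$ at client 3.

Then $L=0.2$. Overall, $Z$ is uniform and $\Pr(\hat Y\ne Z\,|\,Z)=0.1$, so $G=1-h(0.1)\approx0.53$, where $h$ is binary entropy. Replacing the predictions at clients 2 and 3 by fair coins gives a rule that is both rate-preserving and locally fair. Hence $U=0$ and $M=0.2>0$, although $L<G$.

**Remark 1** (Extension to Other Disparity Measures). The two substitutions use no property of the logarithm. Let $d$ be any finite non-negative function of two distributions, and replace $D$ by $\sum_{z,s}p(z,s)\,d\big(q(\cdot|z,s),r(\cdot|s)\big)$. Define $G$ and $L$ by the table, $U$ as the infimum over all pairs, and $R=G-U$, $M=L-U$. Then (1), Theorems 1 and 2, and the equivalences in Theorem 3 hold with the same proofs.

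For total variation with binary $Z$ and $\hat Y$, this gives $G=2\alpha(1-\alpha)\,|p(1|Z{=}1)-p(1|Z{=}0)|$, where $\alpha=\Pr(Z{=}0)$. The quantity $L$ is the weighted average of the same expression computed within each client. So the argument applies directly to weighted statistical parity gaps. We do not claim the two independence conditions of Theorem 3 in this generality.

### 3.3 Convexity of the Accuracy-Fairness Optimization

Now include a finite-valued true label $Y$. The *Accuracy and Global-Local Fairness Optimality Problem* (AGLFOP) ranges over distributions $Q$ of $(Z,S,Y,\hat Y)$ with a prescribed marginal $p(z,s,y)$. It minimizes $\Pr_Q(\hat Y\ne Y)$ subject to $\mathrm I_Q(Z;\hat Y)\le\epsilon_g$ and $\mathrm I_Q(Z;\hat Y|S)\le\epsilon_l$.

**Theorem 5.** *The objective of the AGLFOP is linear, and its domain and both constraint functions are convex.*

This result is independent of the decomposition. Appendix D proves it with the classical variational formula of Arimoto (1972) and Blahut (1972).

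## 4 Discussion

The earlier proof computes information quantities under the coupling $Q_0(z,s,\hat y)=p(z,s)\,p(\hat y|z)$. Leaving the denominator $r$ free makes that computation unnecessary. The conditional-independence step and the interaction-information identity both disappear, and the two signs have the same explanation.

The earlier proof is already short in the form given by Bertschinger et al., so the gain over it lies more in concepts than in lines. The bare implication $R>0\Rightarrow G>0$ is immediate from Definition 1 (see their Lemma 12), and we claim no improvement on it.

Our rule $q=p(\hat y|z)$ is their coupling $Q_0$ in conditional form. This overlap cannot be avoided in general. Suppose that $Z$ and $\hat Y$ are dependent bits and that $Z\perp S$. Every $Q\in\Delta_p$ then satisfies $\mathrm I_Q(Z;\hat Y|S)=G+\mathrm I_Q(Z;S|\hat Y)$. Any $Q$ witnessing $U\le G$ therefore makes $Z-\hat Y-S$ a Markov chain, which gives $p(s)=\sum_{\hat y}p(\hat y|z)\,Q(s|\hat y)$ for both $z$. The stochastic matrix $p(\hat y|z)$ is invertible, so $Q(s|\hat y)=p(s)$ and $Q=Q_0$. In this case the witness is forced, and only its verification can be simplified.

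## Appendix A: Background on Information Measures

**Gibbs' Inequality.** For distributions $a,b$ on a finite set, $\mathrm{KL}(a\|b)=\sum_i a_i\log(a_i/b_i)\ge0$. Indeed, when the sum is finite, $\ln x\le x-1$ gives

$$
\sum_{a_i>0}a_i\ln(b_i/a_i)\le\sum_{a_i>0}(b_i-a_i)\le0.
$$

Conditional mutual information is an average of such divergences, so $U,U'\ge0$.

**Unpacking Definition 1.** Let $J=\min_{Q\in\Delta_p}\mathrm I_Q(Z;\hat Y,S)$. Both $\mathrm I_Q(Z;S)$ and $\mathrm I_Q(Z;\hat Y)$ are constant on $\Delta_p$. The chain rule $\mathrm I(Z;A,B)=\mathrm I(Z;B)+\mathrm I(Z;A|B)$ therefore gives $U=J-\mathrm I(Z;S)$ and $U'=J-G$. Since $R=G-U$, we obtain $M=\mathrm I(Z;\hat Y,S)-J$. Hence

$$
G=U+R,\qquad L=U+M,\qquad \mathrm I(Z;S)=U'+R,\qquad \mathrm I(Z;S|\hat Y)=U'+M.\tag{2}
$$

## Appendix B: Proofs for Section 3.1

*Proof of Lemma 1.* The members of $\Delta_p$ are exactly the distributions $Q=p(z,s)\,q(\hat y|z,s)$ with $q$ rate-preserving. Fix one, and let $\bar q(\hat y|s)=Q(\hat y|s)$, which is a locally fair rule. For any locally fair $r$, splitting $\log\frac qr=\log\frac q{\bar q}+\log\frac{\bar q}r$ gives

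$$
D(q\|r)=\mathrm I_Q(Z;\hat Y|S)+\sum_s p(s)\,\mathrm{KL}\big(\bar q(\cdot|s)\,\|\,r(\cdot|s)\big).
$$

The last sum lies in $[0,\infty]$ and vanishes at $r=\bar q$. Minimizing over $r$ and then over $q$ proves the claim. ∎

*Proof of Proposition 1.* The equalities are in (2), and $U\ge0$. The rules $p(\hat y|z)$ and $p(\hat y|z,s)$ are rate-preserving, since each averages to $p(\hat y|z)$ under $p(s|z)$. The rules $p(\hat y)$ and $p(\hat y|s)$ do not depend on $z$. By Lemma 1 and Definition 2,

$$
U\le D\big(p(\hat y|z)\,\|\,p(\hat y)\big)=G,\qquad U\le D\big(p(\hat y|z,s)\,\|\,p(\hat y|s)\big)=L.
$$

Thus $R=G-U\ge0$ and $M=L-U\ge0$, which also proves (1). ∎

## Appendix C: Proofs for Section 3.2

*Proof of Theorems 1 and 2.* By (1), $0\le G-R\le L$ and $0\le L-M\le G$. ∎

*Proof of Theorem 3.* Both equivalences follow from $0\le G-R\le L$.

If $Z\perp S$, then (2) gives $U'+R=0$. Both terms are non-negative, so $R=0$.

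If $\hat Y\perp S$, then $p(\hat y|s)=p(\hat y)$, so $L=\mathrm I(Z,S;\hat Y)=G+\mathrm I(S;\hat Y|Z)\ge G$. Subtracting $U$ gives $M\ge R\ge0$. Hence $M=0$ forces $R=0$. ∎

*Proof of Theorem 4.* By (1), $G-L=R-M$. This gives the equivalence and, as $R\ge0$, the sufficiency of $M=0$. If $G=0$, then $R=0$, so $M\le R$ means $M=0$. Under the Markov chain, (2) gives $U'+M=0$, so $M=0$. ∎

## Appendix D: Proof for Section 3.3

*Proof of Theorem 5.* The domain is a probability simplex cut by linear equations, and the error is linear in $Q$. On this domain $Q(z|s)=p(z|s)$. For a strictly positive conditional distribution $w(z|s,\hat y)$, define the linear function

$$
F_w(Q)=\sum_{z,s,\hat y:\ p(z,s)>0}Q(z,s,\hat y)\log\frac{w(z|s,\hat y)}{p(z|s)}.
$$

Then

$$
\mathrm I_Q(Z;\hat Y|S)-F_w(Q)=\sum_{s,\hat y}Q(s,\hat y)\,\mathrm{KL}\big(Q_{Z|s,\hat y}\,\|\,w(\cdot|s,\hat y)\big).
$$

The right side is non-negative, and it tends to zero as $w(\cdot|s,\hat y)\to Q_{Z|s,\hat y}$. So $\mathrm I_Q(Z;\hat Y|S)=\sup_wF_w(Q)$ is a supremum of linear functions and is convex. Omitting $s$ throughout gives the same conclusion for $\mathrm I_Q(Z;\hat Y)$. ∎
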